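# Simulating Statistical Queries under Orthogonal Noise without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodag, Herbold and Waack showed that every efficient PAC + SQ learner can be simulated under classification noise orthogonal to its queries, provided that a Mammen–Tsybakov margin condition holds. The degree of their polynomial bound grows like the reciprocal of the margin parameter. We replace the margin condition by the requirement that the *mean* noise rate of each class is bounded away from 1/2. The target concept is then recovered in polynomial time even on regions of large probability where the labels are fair coins. This holds for every statistical query (SQ) learner, for every PAC + SQ learner that makes only conditional queries, and for an arbitrary PAC + SQ learner if the probability of the positive class is supplied. We prove that in the last case this number is needed in general. We also extend the simulation under piecewise orthogonal noise from a known partition of constant size to an unknown partition into polynomially many blocks from an enumerable family. For SQ learners this extension needs no margin condition either.

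**Mathematics Subject Classification.** 68Q32, 68T05.

**Keywords and phrases.** PAC learning with classification noise, statistical queries, orthogonal noise, margin conditions, unknown partitions.

## 1. Introduction and overview

In Valiant's model [20], a learner has to approximate an unknown target concept $g^*$ from a known class $\mathcal C_n$, whatever the distribution of the observation $X\in\mathfrak X_n\subseteq\mathbb R^n$. A hypothesis $h$ is judged by its *error* $\mathbf{err}(h)=\mathbb P(h(X)\ne g^*(X))$. Under classification noise the learner sees independent copies of $U=(X,Y)$, where the label $Y\in\{0,1\}$ is wrong with probability

$$\nu(X)=\mathbb P(Y\ne g^*(X)\mid X)\le 1/2. \tag{1.1}$$

Constant noise rates were introduced by Angluin and Laird [2]. Kearns [13] proved that they are tolerated by every algorithm that uses its data only through statistical queries. Decatur [8] extended this to rates that are constant on the blocks of a known partition. Ralaivola, Denis and Magnan [17] reduced that model to the one with a single rate.

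Rates that vary with the observation can be handled if they are uncorrelated with the queries. Balcan and Feldman [3] simulate queries when the deviation of the noise from a given rate is almost orthogonal to them. Brodag, Herbold and Waack [5] allow an unknown mean rate in each class. They treat *PAC + SQ learners*, which may read a noisy sample and may make queries, either unconditional or conditioned on the true class. Their main result [5, Thm. 6.1] is an efficient simulation of every such learner under noise orthogonal to its query space. Their second result [5, Thm. 7.3] allows the noise to be piecewise orthogonal on a known partition with a constant number of blocks.

Both results assume the margin condition of Mammen and Tsybakov [15, 19], with a known parameter $\kappa$ and constant $d$. This condition says that $\nu(X)$ is rarely close to $1/2$. To reach error $\epsilon$, the learner is run with error bound about $(\epsilon/d)^{1/\kappa}$. The degree of the resulting polynomial is therefore unbounded as $\kappa\to0$. Nothing is obtained if $\nu(X)=1/2$ with positive probability.

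Later simulation theorems have the same limitation. Chen, Koehler, Moitra and Yau [7] showed that learners making only correlational queries tolerate all rates bounded pointwise away from $1/2$. They also showed that no polynomial simulation by statistical queries exists for general SQ learners under such noise. Anagnostides, Gouleakis and Marashian [1] extended the positive result to all rates with mean bounded away from $1/2$. Their guarantee concerns the probability of predicting the noisy label. As they point out, it gives a bound on the error under a margin condition, but not in general.

Our first contribution is that orthogonal noise needs no margin condition (Theorem 6.1). It suffices that the mean noise rate in each class is at most $(1-\gamma)/2$. The simulation is polynomial in $1/\gamma$ and $1/\epsilon$, with a degree that depends only on the learner. Thus a fraction $1-\gamma$ of the observations may carry purely random labels, and the hypothesis still finds their true classes. The theorem covers all SQ learners and all PAC + SQ learners with only conditional queries. It covers every remaining PAC + SQ learner once the single number $\mathbb P(g^*(X)=1)$ is supplied. Under a margin condition that number can be computed, so the efficiency statement of [5, Thm. 6.1] is a special case.

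Minimizing the risk cannot give this result, since a concept of optimal risk may have constant error (Example 4.5). We use a hypothesis of nearly optimal risk only as a *pilot*. However large its error, the pilot allows us to read off the noise-free answers to all conditional queries (Theorem 5.4). We then run the learner a second time.

Our second contribution shows that the remaining assumptions are needed (Proposition 6.2). The class probability cannot be omitted for general PAC + SQ learners. A bound on the overall mean rate does not suffice. Finally, (1.1) cannot be dropped, which bears on the question about rates above $1/2$ raised at the end of [5].

Our third contribution concerns piecewise orthogonal noise (Theorem 7.3). The partition may be unknown and may have polynomially many blocks, as long as they come from an enumerable family. For SQ learners there is again no margin condition. Up to polynomial factors, this theorem also contains the error guarantees for distribution-free correlational learners in [1, 7].

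Several ingredients are due to others. Correcting queries with guessed noise rates is the method of [5, 8, 13]. Reweighting the observations by $1-2\nu$ comes from [7], and splitting a query into a label-free and a correlational part from [6]. For class-wise constant noise, it is common to estimate the rates from a preliminary predictor; see [16]. That an SQ learner cannot distinguish distributions with the same query values is the usual lower bound argument [13]; we use it to transfer accuracy between distributions. The sources for Section 7 are named there.

### 1.1. Organization of the paper

Sections 2 and 3 collect the statistical tools and define the learners. Section 4 describes the noise models. Section 5 constructs a pilot and uses it to answer queries. The main theorem and its limits are proved in Section 6, and unknown partitions are treated in Section 7. Section 8 applies the main theorem to short conjunctions.

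### 1.2. Terminology and notation

We call $\sigma=1-2\nu$ the *signal*; it takes values in $[0,1]$. Put $T=2Y-1$, $I_y=\mathbb 1_{\{g^*(X)=y\}}$ and $p_y=\mathbb E I_y$. Then

$$\mathbb E(T\mid X)=\sigma(X)(I_1-I_0). \tag{1.2}$$

The mean signal of class $y$ is $\sigma_y=\mathbb E(\sigma(X)\mid g^*(X)=y)$, with $\sigma_y=\mathbb E\sigma(X)$ if $p_y=0$. The mean noise rate of the class is $\nu_y=(1-\sigma_y)/2$. Inside expectations we usually omit the argument $X$. Throughout, $\epsilon,\delta\in(0,1/2)$ and $\gamma\in(0,1]$, and the customary measurability assumptions are in force.

## 2. Pattern classification

The *risk* of $h$ is $\mathbf r(h)=\mathbb P(h(X)\ne Y)$. Conditioning on $X$ shows that its *excess risk* is

$$\mathbf{ex}(h):=\mathbf r(h)-\mathbf r(g^*)=\mathbb E\big(\sigma\mathbb 1_{\{h\ne g^*\}}\big)\le\mathbf{err}(h). \tag{2.1}$$

A *$\beta$-pilot* is a hypothesis with $\mathbf{ex}(h)\le\beta$. The *margin condition* with parameter $\kappa\in(0,1]$ and constant $d$ is the converse inequality

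$$\mathbf{err}(h)\le d\cdot\mathbf{ex}(h)^\kappa\qquad\text{for all measurable }h. \tag{2.2}$$

We assume it only where we say so.

We use two standard uniform convergence results and an estimate for quotients.

**Lemma 2.1.** *Let $\mathcal F$ be a class of functions $\mathfrak X_n\to[0,1]$ of pseudo-dimension $V$, and let $\varphi(U)\in\{-1,0,1\}$ be a fixed function of $U$. On $\mathcal O((V+\ln(1/\delta))/\rho^2)$ examples, with probability at least $1-\delta$, the sample mean of $\varphi(U)f(X)$ is within $\rho$ of its expectation for all $f\in\mathcal F$.*

This is the bound of [14], applied to the functions $\mathbb 1_{\{\varphi=1\}}f$ and to the functions $\mathbb 1_{\{\varphi=-1\}}f$. Both classes have pseudo-dimension at most $V$.

**Lemma 2.2** ([9, Ch. 12]). *Suppose that a class of hypotheses induces at most $S(m)$ labelings on any $m$ points. On $m$ examples, the probability that the empirical risk of some member differs from its risk by more than $\rho$ is at most $8S(m)e^{-m\rho^2/32}$.*

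**Lemma 2.3.** *Let $0\le A\le\Lambda$ and $\Lambda,\hat\Lambda>0$. If $|\hat A-A|\le\rho$ and $|\hat\Lambda-\Lambda|\le\rho$, then $|\hat A/\hat\Lambda-A/\Lambda|\le2\rho/\hat\Lambda$.*

*Proof.* The difference equals $\big(\hat A-A+(A/\Lambda)(\Lambda-\hat\Lambda)\big)/\hat\Lambda$. □

## 3. PAC + SQ learning with classification noise

A *query function* is a map $\chi:\mathfrak X_n\times\{0,1\}\to[0,1]$. Its *sections* are $\chi_y=\chi(\cdot,y)$. An *unconditional query* asks for $\mathbb E\chi(X,g^*(X))$. A *conditional query* asks for $\mathbb E(\chi_y\mid g^*(X)=y)$. An answer is *legal* if it has the additive accuracy requested.

**Definition 3.1.** An *efficient PAC + SQ learner* $B$ of $\mathcal C_n$ by $\mathcal H_n$ receives $\epsilon,\delta,\gamma,n$, a bound $s$ on the size of the target, and a noisy sample of length $\mathbf m_B(\epsilon,\delta,\gamma)$. It may make queries of both kinds, with accuracies no finer than $1/\mathbf{tb}(\epsilon)$, where $\mathbf{tb}(\epsilon)\ge1$. We require the following.

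- For every distribution of $X$, every target of size at most $s$ with $p_0,p_1>0$, every noise rate with $\mathbb E\sigma\ge\gamma$, and all legal answers, $B$ returns with probability at least $1-\delta$ a hypothesis in $\mathcal H_n$ of error at most $\epsilon$.
- The tolerance bound $\mathbf{tb}(\epsilon)$ is polynomial in $n,s,1/\epsilon$.
- The sample length, the running time, and the evaluation times of query functions and hypotheses are polynomial in $n,s,1/\epsilon,1/\gamma,\ln(1/\delta)$.

We call $B$ an *SQ learner* if it reads no sample, and a *plain* SQ learner if it also makes no conditional queries.

This is [5, Def. 4.6] with $\nu^{(b)}=(1-\gamma)/2$ and without the margin condition. As in [5], the two constant hypotheses are admitted as outputs. The guarantee of an SQ learner does not involve the noise at all.

The *query space* $\mathcal Q_n$ consists of all query functions that $B$ may use in runs with legal answers. Let $\mathcal F$ consist of their sections and the constants $0$ and $1$. For given $n$ and $s$, let $\mathcal F_\epsilon\subseteq\mathcal F$ be defined in the same way from the runs with error bound at least $\epsilon$. Let $V(\epsilon)$ be its pseudo-dimension, which takes the place of the VC dimension in the bounds of [5]. We count a polynomial bound on $V(\epsilon)$ as part of efficiency. Such a bound holds whenever the query functions have binary descriptions of length polynomial in $n,s,1/\epsilon$.

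To simulate $B$ with error bound $\epsilon$, it suffices to have a rule that answers legally all queries from $\mathcal Q_n$ with sections in $\mathcal F_\epsilon$. By induction on the run, $B$ then asks no other queries. Our rules are always computed from data independent of the sample handed to $B$.

## 4. Noise models without a margin condition

### 4.1. Orthogonal noise

**Definition 4.1.** The noise is *orthogonal to a function* $f$ if

$$\mathbb E(\sigma fI_y)=\sigma_y\,\mathbb E(fI_y)\qquad(y=0,1). \tag{4.1}$$

Given $B$, the noise is *orthogonal* if (4.1) holds for all $f\in\mathcal F$. It is *half-orthogonal* if $B$ is a plain SQ learner and (4.1) holds for the functions $\chi_0+\chi_1$, $\chi\in\mathcal Q_n$.

Orthogonal noise is exactly the model $\mathcal Q_n^\perp$ of [5]; see Lemma 4.8 there. The weaker notion of half-orthogonality serves only the extension in Section 7.

**Definition 4.2.** The noise is *piecewise (half-)orthogonal* on a finite partition of $\mathfrak X_n$ if it is (half-)orthogonal after conditioning on any block of positive probability. A *cell* is the intersection of a block with a class $\{g^*=y\}$. We write $\bar\sigma(x)$ for the mean signal on the cell containing $x$.

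With a single block, $\bar\sigma(x)=\sigma_{g^*(x)}$.

### 4.2. Surrogate signals

We shall compare the signal with a function that the queries cannot distinguish from it.

**Definition 4.3.** A function $w:\mathfrak X_n\to[0,1]$ is a *surrogate* for $\sigma$ if

$$\mathbb E(wfI_y)=\mathbb E(\sigma fI_y)\qquad(f\in\mathcal F,\ y=0,1). \tag{4.2}$$

A function $w$ is *$(\gamma,\epsilon)$-strong* if $\mathbb P(w(X)<\gamma)\le\epsilon/2$.

The signal is a surrogate for itself. Our algorithms need only the existence of a strong surrogate; they never compute it.

**Lemma 4.4.**

(i) *If the noise is piecewise orthogonal, then $\bar\sigma$ is a surrogate.*

(ii) *If $w$ is a $(\gamma,\epsilon)$-strong surrogate, then $\mathbb E\sigma\ge\gamma/2$, and every hypothesis satisfies*

$$\mathbf{err}(h)\le\epsilon/2+\mathbb E\big(w\mathbb 1_{\{h\ne g^*\}}\big)/\gamma. \tag{4.3}$$

(iii) *Under (2.2), both $\sigma$ and $\bar\sigma$ are $(\gamma,\epsilon)$-strong for $\gamma=(\epsilon/(2d))^{1/\kappa}$.*

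*Proof.* For (i), multiply (4.1) on each block by the probability of the block, and add.

For (ii), taking $f=1$ in (4.2) gives $\mathbb E\sigma=\mathbb Ew\ge\gamma(1-\epsilon/2)$. Inequality (4.3) follows by distinguishing the cases $w<\gamma$ and $w\ge\gamma$.

For (iii), let $Z$ be $\{\sigma<\gamma\}$ or $\{\bar\sigma<\gamma\}$. The latter set is a union of cells, so in both cases $\mathbb E(\sigma\mathbb 1_Z)\le\gamma$. Apply (2.2) to the hypothesis that differs from $g^*$ exactly on $Z$. This gives $\mathbb P(X\in Z)\le d\gamma^\kappa=\epsilon/2$. □

Conversely, a strong surrogate does not imply any margin condition.

**Example 4.5.** Let $g^*=x_1\wedge x_2\wedge x_3$. Give the point $111$ probability $1/2$, and each of $011,100,010,101$ probability $1/8$. Let the labels of $011$ and $100$ be fair coins, and let all other labels be correct. Each variable has mean $1/2$ on $\{011,100\}$ and on $\{010,101\}$. Hence the noise is orthogonal to all literals, with $\nu_0=1/4$ and $\nu_1=0$. The conjunction $x_2\wedge x_3$ has excess risk $0$ and error $1/8$. So (2.2) fails for all $\kappa$ and $d$, even within the class of conjunctions.

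## 5. Simulating queries by means of a pilot

### 5.1. Computing a pilot

For orthogonal noise, this subsection is essentially the simulator of [5], analyzed for excess risk. We include the proof because we also need it on blocks and for half-orthogonal noise. Define the observable vector

$$z(\chi)=\big(\mathbb E\chi_0,\ \mathbb E\chi_1,\ \mathbb E(T\chi_0),\ \mathbb E(T\chi_1)\big)\in[-1,1]^4.$$

**Lemma 5.1.** *Let $\mathbb E\sigma\ge\gamma$. For orthogonal noise, let $\mu=\mathbb P_X$ and let $\chi$ range over all query functions with sections in $\mathcal F$. For half-orthogonal noise, let $\mu$ have density $\sigma/\mathbb E\sigma$ with respect to $\mathbb P_X$ and let $\chi$ range over $\mathcal Q_n$. In either case there is a $\theta\in[-1/\gamma,1/\gamma]^4$, independent of $\chi$, such that*

$$\int\chi(x,g^*(x))\,\mathrm d\mu(x)=\langle\theta,z(\chi)\rangle. \tag{5.1}$$

*Proof.* We have $\sigma_0+\sigma_1\ge\mathbb E\sigma\ge\gamma$. If the noise is orthogonal to $f$, then (1.2) gives $\mathbb E(Tf)=\sigma_1\mathbb E(fI_1)-\sigma_0\mathbb E(fI_0)$. Together with $\mathbb Ef=\mathbb E(fI_0)+\mathbb E(fI_1)$, this yields

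$$\mathbb E(fI_0)=\frac{\sigma_1\mathbb Ef-\mathbb E(Tf)}{\sigma_0+\sigma_1},\qquad \mathbb E(fI_1)=\frac{\sigma_0\mathbb Ef+\mathbb E(Tf)}{\sigma_0+\sigma_1}. \tag{5.2}$$

For orthogonal noise we can therefore take $\theta=(\sigma_1,\sigma_0,-1,1)/(\sigma_0+\sigma_1)$.

For half-orthogonal noise, put $u=\chi_0+\chi_1$ and $v=\chi_1-\chi_0$. Then $2\chi(X,g^*(X))=u+(I_1-I_0)v$. By (1.2), the integral in (5.1) equals $(\mathbb E(\sigma u)+\mathbb E(Tv))/(2\mathbb E\sigma)$. Applying (4.1) and (5.2) to $u$ gives $\mathbb E(\sigma u)=c_1\mathbb Eu+c_2\mathbb E(Tu)$, where

$$c_1=\frac{2\sigma_0\sigma_1}{\sigma_0+\sigma_1}\in[0,1],\qquad c_2=\frac{\sigma_1-\sigma_0}{\sigma_0+\sigma_1}\in[-1,1].$$

Take $\theta=(c_1,c_1,c_2-1,c_2+1)/(2\mathbb E\sigma)$. □

Put $\mathbf{tb}^+(\alpha)=\mathbf{tb}(\alpha)$ if $B$ makes no conditional queries, and $\mathbf{tb}^+(\alpha)=4\,\mathbf{tb}(\alpha)/\alpha$ otherwise.

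**Lemma 5.2.** *Let $\alpha\in(0,1/2)$. There is a polynomial time procedure that takes*

$$\mathbf m_B(\alpha,\delta/2,\gamma)+\mathcal O\big(\mathbf{tb}^+(\alpha)^2\,(V(\alpha)+\ln(1/\delta))/\gamma^2\big)$$

*examples and lists $\mathcal O((\mathbf{tb}^+(\alpha)/\gamma)^4)$ hypotheses. If $\mathbb E\sigma\ge\gamma$ and the noise is orthogonal or half-orthogonal, then the list contains an $\alpha$-pilot with probability at least $1-\delta$.*

*Proof.* Let $a=1/\mathbf{tb}^+(\alpha)$. Reserve $\mathbf m_B(\alpha,\delta/2,\gamma)$ examples for $B$, and let $\hat z(\chi)$ be the empirical version of $z(\chi)$ on the others. By Lemma 2.1, with probability at least $1-\delta/2$ all its coordinates are accurate to $\gamma a/8$, simultaneously for all $\chi$ with sections in $\mathcal F_\alpha$.

Take a grid of $\mathcal O((\gamma a)^{-4})$ points that approximates every point of $[-1/\gamma,1/\gamma]^4$ to within $a/8$ in each coordinate. For each grid point $\theta'$, run $B$ with parameters $\alpha,\delta/2,\gamma$. Answer an unconditional query by $\langle\theta',\hat z(\chi)\rangle$. For a conditional query, estimate $\mathbb E(\chi_yI_y)$ and $\mathbb EI_y$ in this way and return the quotient. Abort a run if it exceeds the time bounds of $B$, meets an undefined operation or gives no valid hypothesis. List all outputs, together with the two constants.

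Let $\mu$ and $\theta$ be as in Lemma 5.1. For either choice of $\mu$, equation (2.1) gives $\mathbf{ex}(h)\le\mu(h\ne g^*)$. If one class has $\mu$-probability below $\alpha$, then a constant is an $\alpha$-pilot. Otherwise consider the grid point $\theta'$ that approximates $\theta$. It satisfies

$$|\langle\theta',\hat z(\chi)\rangle-\langle\theta,z(\chi)\rangle|\le4\cdot\frac a8+\frac4\gamma\cdot\frac{\gamma a}8=a.$$

So the unconditional answers are legal for $\mu$. In a conditional answer the denominator is at least $\alpha-a\ge\alpha/2$. By Lemma 2.3 the answer is then accurate to $4a/\alpha=1/\mathbf{tb}(\alpha)$. With probability at least $1-\delta/2$, this run therefore returns an $h$ with $\mu(h\ne g^*)\le\alpha$. □

**Corollary 5.3.** *Under the same assumptions, a $\beta$-pilot can be computed in polynomial time with probability at least $1-\delta$. The number of examples is that of Lemma 5.2 for $\alpha=\beta/2$ and failure probability $\delta/2$, plus $\mathcal O\big(\beta^{-2}\ln(\mathbf{tb}^+(\beta/2)/(\gamma\delta))\big)$.*

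*Proof.* By Hoeffding's inequality, with probability at least $1-\delta/2$ the additional examples estimate all risks in the list to within $\beta/4$. Return a member of least empirical risk. □

### 5.2. Reading off the answers

The pilot may be wrong on a set of large probability, but that set carries little signal. If we weight each example by its signed noisy label, these mistakes almost disappear from the expectation. For a hypothesis $h$ and $y\in\{0,1\}$, let

$$\varphi_{h,y}(U)=(2y-1)\,T\,\mathbb 1_{\{h(X)=y\}}.$$

**Theorem 5.4.** *For every surrogate $w$, every hypothesis $h$, every $f\in\mathcal F$ and $y\in\{0,1\}$,*

$$\big|\mathbb E(\varphi_{h,y}f)-\mathbb E(wfI_y)\big|\le\mathbf{ex}(h). \tag{5.3}$$

*Proof.* By (1.2),

$$\mathbb E(\varphi_{h,y}\mid X)=\sigma\big(\mathbb 1_{\{h=y,\,g^*=y\}}-\mathbb 1_{\{h=y,\,g^*\ne y\}}\big)=\sigma\big(I_y-\mathbb 1_{\{h\ne g^*\}}\big).$$

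Multiply by $f$, take expectations and use (4.2). This gives

$$\mathbb E(\varphi_{h,y}f)=\mathbb E(wfI_y)-\mathbb E\big(\sigma f\mathbb 1_{\{h\ne g^*\}}\big).$$

Since $\sigma\ge0$ and $0\le f\le1$, the last expectation lies between $0$ and $\mathbf{ex}(h)$. □

The proof uses no orthogonality to $h$ or to the products $hf$.

For a surrogate $w$, put $\lambda_y=\mathbb E(wI_y)$. If $\lambda_y>0$, let $\mu_y$ be the distribution with density $wI_y/\lambda_y$ with respect to $\mathbb P_X$. It is concentrated on the class $y$.

**Lemma 5.5.** *Let $w$ be a $(\gamma,\epsilon)$-strong surrogate, let $\tau\ge1$ and $\epsilon'\in(0,1/2)$, and put $\beta=\gamma\epsilon/(32\tau)$. Given a $\beta$-pilot and $\mathcal O((V(\epsilon')+\ln(1/\delta))/\beta^2)$ fresh examples, a polynomial time procedure delivers, with probability at least $1-\delta$, one of the following:*

- *a constant hypothesis of error at most $\epsilon$;*
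- *the assurance that $\lambda_0,\lambda_1>0$, together with estimates $\hat e_y(f)$, computed on demand, that satisfy*

$$\Big|\hat e_y(f)-\int f\,\mathrm d\mu_y\Big|\le\frac1{2\tau}\qquad(f\in\mathcal F_{\epsilon'},\ y=0,1). \tag{5.4}$$

*Proof.* Let $h$ be the pilot, and let $\hat A_y(f)$ be the sample mean of $\varphi_{h,y}f$. By Lemma 2.1 and Theorem 5.4, with probability at least $1-\delta$,

$$|\hat A_y(f)-\mathbb E(wfI_y)|\le2\beta\qquad(f\in\mathcal F_{\epsilon'},\ y=0,1). \tag{5.5}$$

If $\hat A_y(1)<\gamma\epsilon/4$ for some $y$, return the constant $1-y$. In this case $\lambda_y\le\gamma\epsilon/2$, so the error is at most $\epsilon$ by (4.3).

Otherwise $\lambda_y\ge\gamma\epsilon/4-2\beta>0$ for both $y$. Put $\hat e_y(f)=\hat A_y(f)/\hat A_y(1)$. Lemma 2.3 bounds the left side of (5.4) by $4\beta/(\gamma\epsilon/4)=1/(2\tau)$. □

## 6. Simulating PAC + SQ learners without a margin condition

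Let $B$ be an efficient PAC + SQ learner and let the noise be orthogonal. In place of the margin condition we assume only that

$$\nu_y\le\frac{1-\gamma}2\qquad\text{for each class }y\text{ with }p_y>\epsilon/2. \tag{6.1}$$

At most one class is exempt. So (6.1) says precisely that the surrogate $w(x)=\sigma_{g^*(x)}$ is $(\gamma,\epsilon)$-strong. Since this $w$ is constant on each class, $\mu_y$ is the true distribution of $X$ given $g^*(X)=y$. Set

$$\tau=\mathbf{tb}(\epsilon/2),\qquad\beta=\frac{\gamma\epsilon}{32\tau}. \tag{6.2}$$

The simulator has three parts. They use independent samples, and each fails with probability at most $\delta/3$.

**Pilot Part.** By Lemma 4.4, $\mathbb E\sigma\ge\gamma/2$. Compute a $\beta$-pilot by Corollary 5.3.

**Estimation Part.** Apply Lemma 5.5 with $\epsilon'=\epsilon/2$. If it returns a constant hypothesis, output it. Otherwise we have estimates $\hat e_y(f)$ of $\mathbb E(f\mid g^*(X)=y)$, accurate to $1/(2\tau)$ for all $f\in\mathcal F_{\epsilon/2}$.

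**Relearning Part.** Run $B$ once more, with parameters $\epsilon/2,\delta/3,\gamma/2$, and output its hypothesis. If $B$ reads a sample, hand it fresh noisy examples. Answer a conditional query by $\hat e_y(\chi_y)$, and an unconditional query by

$$(1-\tilde p)\,\hat e_0(\chi_0)+\tilde p\,\hat e_1(\chi_1). \tag{6.3}$$

It remains to choose $\tilde p\in[0,1]$ and to bound the error. There are four cases.

(a) Suppose that $B$ is an SQ learner. Take $\tilde p=1/2$. All answers are then legal for the target $g^*$ and the distribution $(\mu_0+\mu_1)/2$. Since $B$ works for every distribution and sees nothing but these answers, its output $h$ has error at most $\epsilon/2$ under that distribution. Consequently,

$$\mathbf{err}(h)=p_0\mu_0(h\ne g^*)+p_1\mu_1(h\ne g^*)\le\mu_0(h\ne g^*)+\mu_1(h\ne g^*)\le\epsilon.$$

(b) Suppose that $B$ makes only conditional queries. Then (6.3) is never used, and all answers are legal for the true distribution.

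(c) Suppose that we are given $\tilde p$ with $|\tilde p-p_1|\le1/(2\tau)$. Replacing the estimates in (6.3) by their true values changes it by at most $1/(2\tau)$. Replacing then $\tilde p$ by $p_1$ changes it by at most $1/(2\tau)$ again, and gives $\mathbb E\chi(X,g^*(X))$. So all answers are legal for the true distribution.

(d) Suppose that $\nu_0=\nu_1$. Then $p_1=\lambda_1/(\lambda_0+\lambda_1)$. Take $\tilde p=\hat A_1(1)/(\hat A_0(1)+\hat A_1(1))$. By (5.5) and Lemma 2.3, $|\tilde p-p_1|\le8\beta/(\gamma\epsilon/2)=1/(2\tau)$, and we are in case (c).

Adding the sample lengths of the three parts, we arrive at our main result.

**Theorem 6.1.** *Let $B$ be an efficient PAC + SQ learner of $\mathcal C_n$ by $\mathcal H_n$. Let the noise be orthogonal to its query space and satisfy (1.1) and (6.1). Define $\tau$ and $\beta$ by (6.2). Suppose that one of the following is known to hold:*

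(a) *$B$ is an SQ learner;*

(b) *$B$ makes only conditional queries;*

(c) *$\mathbb P(g^*(X)=1)$ is supplied to within $1/(2\tau)$;*

(d) *$\nu_0=\nu_1$.*

*Then, without any margin condition, a hypothesis in $\mathcal H_n$ of error at most $\epsilon$ can be computed with probability at least $1-\delta$, in time polynomial in $n,s,1/\epsilon,1/\gamma$ and $\ln(1/\delta)$. With $V=V(\beta/2)$ and $t=\mathbf{tb}^+(\beta/2)$, the number of noisy examples is at most*

$$\mathbf m_B\Big(\frac\beta2,\frac\delta{12},\frac\gamma2\Big)+\mathbf m_B\Big(\frac\epsilon2,\frac\delta3,\frac\gamma2\Big)+\mathcal O\left(\frac{t^2\,(V+\ln(1/\delta))}{\gamma^2}+\frac{\tau^2\,\big(V+\ln(t/(\gamma\delta))\big)}{\gamma^2\epsilon^2}\right).$$

Let us compare this with [5, Thm. 6.1]. Under the margin condition, (6.1) holds by Lemma 4.4(iii). Moreover, a $(4\tau d)^{-1/\kappa}$-pilot then has error at most $1/(4\tau)$, so the frequency of its positive predictions supplies the number in (c). In that case $B$ is run only on the true distribution, so it may itself rely on the margin condition. Theorem 6.1 therefore contains the efficiency statement of [5]. For $\kappa$ near $1$ it can be cheaper to stop after a pilot, as is done there. For fixed $\gamma$, however, the bound above is independent of $\kappa$ and $d$, and it holds when no such parameters exist.

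The next result shows that the assumptions cannot simply be omitted.

**Proposition 6.2.** *In each of the following settings there is an efficient learner such that no algorithm, whatever its sample length and running time, achieves error below $1/4$ with probability above $1/2$ under all orthogonal noise rates of the stated kind.*

(i) *The learner reads a sample and makes one unconditional query; (1.1) holds, $\nu_0,\nu_1\le1/4$, and $p_1$ is not supplied.*

(ii) *The learner is an SQ learner; (1.1) holds and $\mathbb E\nu\le1/4$.*

(iii) *The learner is an SQ learner; $\nu_0,\nu_1\le1/3$, but $\nu(x)$ may exceed $1/2$.*

*Proof.* Take the input space $\{1,2,3\}$ and the concepts $g=\mathbb 1_{\{2,3\}}$ and $g'=\mathbb 1_{\{3\}}$. The number $q=\mathbb P(g^*(X)=1,X\ne3)$ equals $\mathbb P(X=2)$ for the target $g$ and $0$ for the target $g'$. To learn with error $\epsilon$, it suffices to estimate $q$ to within $\epsilon/3$ and to output $g$ exactly if the estimate exceeds $\epsilon/2$.

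The SQ learner $B_1$ obtains the estimate from the query function $y\,\mathbb 1_{\{x\ne3\}}$. Its only nonconstant section is $\mathbb 1_{\{1,2\}}$. The learner $B_2$ uses the query function $y$ with accuracy $\epsilon/6$ and subtracts the sample frequency of the point $3$. Its sections are constant, so every noise rate is orthogonal for $B_2$.

Give the three points the probabilities $1/2,1/4,1/4$.

For (i), use $B_2$ and the signal $(1,0,1)$. Then $(\nu_0,\nu_1)$ is $(0,1/4)$ for $g$ and $(1/6,0)$ for $g'$.

For (ii), use $B_1$ and the signal $(1,0,0)$, so that $\mathbb E\nu=1/4$. For the target $g$ the signal is constant on each class. For the target $g'$ the section $\mathbb 1_{\{1,2\}}$ is constant on each class. So the noise is orthogonal in both cases.

For (iii), use $B_1$ and let $Y=g(X)$. For the target $g$ there is no noise. For the target $g'$ the noise is orthogonal as in (ii), with $\nu_0=1/3$ and $\nu_1=0$.

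In each setting the two targets induce the same distribution of $U$. Every hypothesis is wrong at the point $2$ for one of them. Hence for one of them the error is at least $1/4$ with probability at least $1/2$. □

For the learner $B_2$, an exponent of order $1/\kappa$ is also unavoidable when the margin condition does hold. This follows from the usual two-point argument; see [11] for the minimax rates of general classes. Fix $\kappa<1$ and let $\epsilon$ be so small that $\zeta=(3\epsilon)^{1/\kappa-1}\le1/2$. Give the point $2$ probability $3\epsilon$, split the rest equally, and take the signal $(1,\zeta,1)$. Then (2.2) holds with $d=2$. The two distributions of $U$ have Kullback–Leibler divergence at most $9\epsilon\zeta^2$. By Pinsker's inequality, error $\epsilon$ with probability $3/4$ requires $\Omega((3\epsilon)^{1-2/\kappa})$ examples.

## 7. Simulating statistical queries when the partition is unknown

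The constant-partition piecewise orthogonal (CPPO) model of [5] is a special case of Definition 4.2, with a known partition into a constant number of blocks. We now assume that the simulator knows only a bound $k$ on the number of blocks and a family from which they are taken.

**Definition 7.1.** A family $\mathcal P_n$ of subsets of $\mathfrak X_n$ is *enumerable* if, given $m$ points, one can list in time polynomial in $n$ and $m$ members of $\mathcal P_n$ that realize every trace of $\mathcal P_n$ on these points. Membership in the listed sets has to be decidable in polynomial time.

An explicit family of polynomial size is enumerable; this includes the blocks of a known partition. So is the infinite family of boxes that restrict a bounded number of coordinates. In that case neither the relevant coordinates nor the thresholds need be known.

We learn on each candidate block separately and then merge the results. Learning block by block is used in [17], and a search over candidate regions in [4]. The merging step is the Prepend algorithm of Tosh and Hsu [18], found independently by Globus-Harris, Kearns and Roth [10].

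**Lemma 7.2.** *Let $B$ be an efficient PAC + SQ learner. Let the noise be piecewise orthogonal or piecewise half-orthogonal on an unknown partition into at most $k$ members of an enumerable family. Then, for $\beta\in(0,1)$, a $\beta$-pilot can be computed with probability at least $1-\delta$ in time polynomial in $n,s,k,1/\beta$ and $\ln(1/\delta)$.*

*Proof.* Let $\rho=\beta/(4k)$. Call a block $P$ *heavy* if $\mathbb E(\sigma\mathbb 1_P)\ge\rho$. A heavy block has probability at least $\rho$ and mean signal at least $\rho$.

Let $m_0$ be the sample length of Lemma 5.2 for $\alpha=\beta/4$, signal bound $\rho$ and failure probability $\delta/(3k)$. Draw $\mathcal O((m_0+\ln(k/\delta))/\rho)$ examples. By the Chernoff bound, every heavy block receives at least $m_0$ of them, except with probability $\delta/3$. For each trace of the family that contains at least $m_0$ examples, run the procedure of Lemma 5.2 on the first $m_0$. Let $L$ be the union of all lists, together with the constant $0$. Its size is polynomial.

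The trace of every true block is among those enumerated. Given that a fixed block receives at least $m_0$ examples, the first $m_0$ are independent draws from the distribution conditioned on that block. Hence, with probability at least $1-2\delta/3$, each heavy block $P$ has an $h_P\in L$ with

$$\mathbb E\big(\sigma\mathbb 1_P\mathbb 1_{\{h_P\ne g^*\}}\big)\le\mathbb P(X\in P)\,\beta/4.$$

For the other blocks put $h_P=0$. The hypothesis $h^\circ$ that equals $h_P$ on each block $P$ satisfies

$$\mathbf{ex}(h^\circ)\le\beta/4+k\rho=\beta/2.$$

Now draw a fresh sample of length $m$ and list sets realizing all traces on it. Start with $h=0$. Look for a listed set $P'$ and an $h'\in L$ such that the hypothesis "if $x\in P'$ then $h'(x)$, else $h(x)$" lowers the empirical risk by at least $\rho$. If there is one, replace $h$ by it and repeat. This stops after at most $1/\rho$ steps.

Every true block $P$ has the same trace as some listed set. So, at the end, $h$ makes at most $\rho m$ more mistakes than $h_P$ on the examples in $P$. Summing over the blocks, the empirical risk of $h$ exceeds that of $h^\circ$ by at most $k\rho=\beta/4$.

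Both $h$ and $h^\circ$ are decision lists of length at most $1/\rho$, with tests from $\mathcal P_n$, values from $L$ and default $0$. Let $N(m)$ be the polynomial bound on the number of traces. Such decision lists induce at most $(1+N(m)|L|)^{1/\rho}$ labelings on $m$ points, and $L$ is independent of the fresh sample. By Lemma 2.2, a polynomial $m$ makes all their empirical risks accurate to $\beta/8$, except with probability $\delta/3$. Therefore $\mathbf{ex}(h)\le\beta/2+\beta/4+2\cdot\beta/8=\beta$. □

This pilot need not belong to $\mathcal H_n$, and it need not reveal the partition. Neither matters, because Lemma 5.5 accepts any pilot and does not refer to the partition.

**Theorem 7.3.** *Under the assumptions of Lemma 7.2, a hypothesis in $\mathcal H_n$ of error at most $\epsilon$ can be computed with probability at least $1-\delta$ in each of the following cases.*

(a) *$B$ is an SQ learner and $\sigma$ has a $(\gamma,\epsilon)$-strong surrogate. The time is polynomial in $n,s,k,1/\epsilon,1/\gamma$ and $\ln(1/\delta)$. In particular, this applies without any margin condition if the noise is piecewise orthogonal and the cells with mean noise rate above $(1-\gamma)/2$ have total probability at most $\epsilon/2$.*

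(b) *$B$ is arbitrary and (2.2) holds with known $\kappa$ and $d$. For fixed $\kappa$, the time is polynomial in $n,s,k,d,1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* In both cases we allow each of the three steps a failure probability of $\delta/3$.

(a) Let $w$ be the surrogate. Put $\epsilon'=\gamma\epsilon/4$, $\tau=\mathbf{tb}(\epsilon')$ and $\beta=\gamma\epsilon/(32\tau)$. Compute a $\beta$-pilot by Lemma 7.2 and apply Lemma 5.5. Unless a constant hypothesis is returned, run $B$ with error bound $\epsilon'$. Answer its queries as in Section 6, with $\tilde p=1/2$. The answers are legal for $(\mu_0+\mu_1)/2$. Since $\lambda_y\le1$, the output satisfies

$$\mathbb E\big(w\mathbb 1_{\{h\ne g^*\}}\big)=\lambda_0\mu_0(h\ne g^*)+\lambda_1\mu_1(h\ne g^*)\le2\epsilon'=\gamma\epsilon/2.$$

Now (4.3) gives $\mathbf{err}(h)\le\epsilon$. The particular case follows from Lemma 4.4(i), with $w=\bar\sigma$.

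(b) Put $\tau=\mathbf{tb}(\epsilon)$ and $a=\epsilon/(4\tau)$. By Lemma 7.2, compute an $(a/(2d))^{1/\kappa}$-pilot $h$. By (2.2) its error is at most $a/2$. By Lemma 2.1, sample means of $f\mathbb 1_{\{h=y\}}$ then estimate $\mathbb E(fI_y)$ to within $a$ for all $f\in\mathcal F_\epsilon$. If the estimate of some $p_y$ is below $\epsilon/2$, the constant $1-y$ has error at most $\epsilon$. Otherwise, sums and quotients of these estimates answer all queries to within $4a/\epsilon=1/\tau$, by Lemma 2.3. Run $B$ with these answers and a fresh sample. □

Part (b) remains valid if $B$ itself relies on (2.2) at a cost polynomial in $d$. Indeed, conditioned on a heavy block, (2.2) holds with the constant $d/\rho$.

A correlational query has the form $\chi(x,y)=(1+(2y-1)v(x))/2$, so that $\chi_0+\chi_1=1$. For a plain SQ learner making only such queries, every noise rate is half-orthogonal. Part (a) with $k=1$ and $w=\sigma$ then gives the tolerance of Massart and Tsybakov noise proved in [7] and [1].

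## 8. Haussler's covering method without a margin condition

Let the target be a conjunction of at most $s$ out of $N$ given, efficiently computable clauses $c:\mathfrak X_n\to\{0,1\}$. Haussler's covering method [12] is turned into a PAC + SQ learner in [5, Sect. 8], with the query functions $c(x)\wedge y$. We give a variant that has the same query space but makes only conditional queries. Let $r=\lceil s\ln(4/\epsilon)\rceil$.

**The prune phase.** For every clause, use a conditional query to estimate $\mathbb P(c(X)=0\mid g^*(X)=1)$ to within $\epsilon/(8r)$. Keep the clause if the estimate is at most $\epsilon/(8r)$. All clauses of the target are kept. Every conjunction $h$ of at most $r$ kept clauses satisfies

$$\mathbb P(h=0,\,g^*=1)\le\epsilon/4. \tag{8.1}$$

**The cover phase.** Take $m=\mathcal O((r\ln(N+1)+\ln(1/\delta))/\epsilon^2)$ examples and ignore their labels. A clause covers the observations on which it vanishes. In each of $r$ rounds, choose a kept clause that covers the most observations not yet covered. Output the conjunction $h$ of the chosen clauses.

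Let $M$ be the number of sampled observations with $g^*=0$. If $u<M$ observations are covered so far, then some clause of the target covers at least $(M-u)/s$ new ones. After $r$ rounds, at least $M-(1-1/s)^rM\ge M-\epsilon m/4$ observations are therefore covered.

By Hoeffding's inequality, with probability at least $1-\delta$ the sample frequencies of all conjunctions of at most $r$ clauses are accurate to $\epsilon/8$. These include $h$ and $g^*$, so $\mathbb P(h=0)\ge p_0-\epsilon/2$. Together with (8.1),

$$\mathbf{err}(h)=p_0-\mathbb P(h=0)+2\,\mathbb P(h=0,\,g^*=1)\le\epsilon.$$

This learner has $\mathbf{tb}(\epsilon)=8r/\epsilon$ and $V(\epsilon)\le\log_2(N+2)$. In Theorem 6.1(b), up to logarithmic factors, $\beta$ is of order $\gamma\epsilon^2/s$ and $t$ is of order $s/\beta^2$. We obtain the following.

**Corollary 8.1.** *Let the noise be orthogonal to the $N$ clauses and satisfy (1.1) and (6.1). Then conjunctions of at most $s$ clauses are learnable in polynomial time from $\tilde{\mathcal O}(s^6\gamma^{-6}\epsilon^{-8}\ln(N/\delta))$ examples, where $\tilde{\mathcal O}$ hides powers of $\ln(s/(\gamma\epsilon))$.*

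The bound in [5, Sect. 8] depends more mildly on $s$, but its exponent of $1/\epsilon$ is at least $2/\kappa$. Corollary 8.1 has a fixed exponent and covers Example 4.5.

## 9. Concluding remark

Proposition 6.2(iii) shows that orthogonality to the queries does not suffice for the rates above $1/2$ proposed in [5]. Such rates can be admitted if the noise is also orthogonal to all hypotheses in $\mathcal H_n$ and $\sigma_0,\sigma_1\ge\gamma$. In that case

$$\mathbf{ex}(h)=\sigma_0\,\mathbb P(h=1,g^*=0)+\sigma_1\,\mathbb P(h=0,g^*=1)\ge\gamma\,\mathbf{err}(h)\qquad(h\in\mathcal H_n).$$

The orthogonal case of Section 5.1 does not use $\sigma\ge0$ pointwise. A $\gamma\epsilon$-pilot therefore solves the problem for every learner that is itself correct under such noise, for instance one that ignores the labels in its sample.

We do not claim that the polynomial in Theorem 6.1 is optimal. The tolerance bound enters twice, because the pilot needs an excess risk below the accuracy of the final queries. Whether an efficient simulator can avoid this remains open.
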